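# On the Number of Random Features for Kernel Bandits: Adaptive Designs and Variance Starvation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random features turn a kernel bandit into a finite-dimensional linear one. The queried points then depend on the features, so the sharp theory for fixed designs does not apply. Existing guarantees approximate the kernel entrywise and need at least order $T^2$ random features for horizon $T$. We show that adaptivity costs only logarithmic factors: a leverage bound that holds for each input distribution separately yields a spectral approximation for all designs at once. Consequently, $\widetilde O(\gamma_T)$ features drawn in advance preserve every posterior variance and give regret $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. Under a mild continuity condition, reweighted Fourier features achieve this for every stationary kernel on a cube of fixed dimension, and Gaussian sample paths achieve it for general kernels. Up to logarithms, no smaller feature map preserves the variances. For the periodic Matérn kernel and policies with few batches, minimax regret takes $\widetilde\Theta(T^{d/(2\nu+d)})$ reweighted features, but $\widetilde\Theta(T)$ plain Fourier features.

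*Keywords:* Random Features; Kernel Bandits; Adaptive Designs; Variance Starvation; Information Gain.

## 1. Introduction

In a kernel bandit problem, a learner queries points $x_1,\dots,x_T$ of a domain $\mathcal X$ and observes noisy values of an unknown function $f$ in a reproducing kernel Hilbert space (RKHS). Its performance is measured by the regret
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}f(x)-f(x_t)\Big).$$
Standard algorithms choose queries from the mean and variance of a Gaussian process posterior (Srinivas et al., 2010). The best have regret $\widetilde O(\sqrt{T\gamma_T})$ (Li and Scarlett, 2022), which matches known lower bounds (Scarlett et al., 2017; see also Ma and Scarlett, 2026).

The exact posterior depends on every past query. A popular alternative replaces the kernel by $M$ random features (Rahimi and Recht, 2007). The history then fits in $O(M^2)$ numbers, and a posterior sample is an explicit function. However, the approximate posterior can become far too confident as data accumulate. This failure is called *variance starvation* (Z. Wang et al., 2018).

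In regression, the required number of features is governed by ridge leverage scores (Bach, 2017; Avron et al., 2017; Rudi and Rosasco, 2017). Those results need the inputs to be independent of the features. A bandit algorithm uses the features to choose its inputs, and may concentrate on exactly the places where the approximation is poor. The available remedy is to approximate every kernel entry uniformly (Mutný and Krause, 2018; Radji and Maillard, 2026), which takes more random features than there are observations. Two questions therefore remain.

*First, how many features, drawn before any data are seen, prevent variance starvation under arbitrary adaptive sampling? Second, how many are necessary and sufficient for optimal regret?*

Our contributions are as follows.

- **Adaptivity at Logarithmic Cost.** If the features have ridge leverage at most $F$ under each input distribution, then $\widetilde O(F/\epsilon^2)$ of them work for all designs simultaneously. They preserve every posterior variance and information gain within a factor $1\pm O(\epsilon)$.

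- **Optimal Feature Budgets.** We obtain the budget $\widetilde O(\gamma_T)$ for general kernels, and with Fourier features for stationary kernels. Plain Fourier features need $\widetilde O(T)$. With these budgets, upper confidence bounds, Thompson sampling and phased elimination retain the regret bounds of their exact versions.

- **Matching Lower Bounds.** For every kernel, preserving variances requires $\widetilde\Omega(\gamma_T)$ features. For Matérn kernels, it requires $\widetilde\Omega(T)$ plain features. We also prove regret lower bounds for policies with few batches, which give the same two thresholds in the periodic case.

**Organization.** Section 2 sets up the model, and Section 3 describes the features and algorithms. Section 4 states the results, and Section 5 relates them to earlier work. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Model Setup

Let $\mathcal X$ be compact, and let $K$ be a continuous positive semi-definite kernel with $K(x,x)=1$. Its RKHS is $\mathcal H$, and $K_x=K(\cdot,x)$. The learner observes $y_t=f(x_t)+\xi_t$, where $\|f\|_{\mathcal H}\le1$ and $\xi_t$ is centered and $1$-sub-Gaussian given the past and $x_t$. We fix a regularization parameter $\lambda\in[1,T]$ and put
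$$\eta=\lambda/T.$$

Our running example is the Matérn kernel on $[0,1]^d$ with smoothness $\nu>0$. Its spectral density is proportional to $1/W(\omega)$, where
$$W(\omega)=(1+\|\omega\|_2^2)^{\nu+d/2}.$$
The periodic Matérn kernel has spectral weights proportional to $1/W(\omega)$ on $2\pi\mathbb Z^d$. Statements about Matérn kernels cover both versions unless we specify one. We write $\beta=d/(2\nu+d)$.

The constants $c,C>0$ are absolute, except in statements about Matérn kernels, where they may depend on $\nu$ and $d$. The notation $\widetilde O$ hides logarithmic factors and the dependence on $d$, $\nu$ and the constants of Assumption 1.

### 2.2 Posterior Variance and Information Gain

A *design* is a sequence $S=(x_1,\dots,x_t)$ with $t\le T$, where repetitions are allowed. Let $K_S$ be its Gram matrix and $k_S(x)=(K(x_i,x))_{i\le t}$. Define
$$\sigma_S^2(x)=K(x,x)-k_S(x)^\top(K_S+\lambda I)^{-1}k_S(x),$$
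$$\mathcal I(S)=\tfrac12\log\det(I+K_S/\lambda),\qquad \gamma_T=\max_S\mathcal I(S).$$
Variances decrease when points are added. If $\sigma_{i-1}$ refers to the first $i-1$ points, then
$$\mathcal I(S)=\frac12\sum_i\log\Big(1+\frac{\sigma_{i-1}^2(x_i)}{\lambda}\Big),\qquad \sum_i\sigma_{i-1}^2(x_i)\le4\lambda\gamma_T. \tag{1}$$
The identity is the Schur complement formula. The inequality follows from $z\le2\log(1+z)$ on $[0,1]$.

## 3. Kernel Bandits with Random Features

### 3.1 Random Features

A *random feature* is a random continuous function $\psi$ on $\mathcal X$ with $\mathbb E\,\psi(x)\psi(x')=K(x,x')$. Independent copies define
$$\phi_M(x)=M^{-1/2}(\psi_1(x),\dots,\psi_M(x))^\top,\qquad \widetilde K(x,x')=\phi_M(x)^\top\phi_M(x').$$

**Example 1 (Fourier features).** Let $K(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}\,d\pi(\omega)$ be stationary, and let $q>0$ be a probability density with respect to $\pi$. Draw $\omega\sim q\,d\pi$ and an independent uniform phase $\vartheta$, and set
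$$\psi(x)=\sqrt{2/q(\omega)}\,\cos(\omega\cdot x+\vartheta).$$
We call these features *plain* if $q=1$ and *reweighted* otherwise.

**Example 2 (Sample paths).** Take $\psi$ to be a centered Gaussian process with covariance $K$.

A tilde marks quantities computed from $\widetilde K$. If $\Phi$ has rows $\phi_M(x_i)^\top$ and $V=\Phi^\top\Phi+\lambda I$, the approximate posterior mean and variance are
$$\widetilde\mu_S(x)=\phi_M(x)^\top V^{-1}\Phi^\top y,\qquad \widetilde\sigma_S^2(x)=\lambda\,\phi_M(x)^\top V^{-1}\phi_M(x).$$
Thus $\widetilde\mu_S(x)=\widetilde w(x)^\top y$, where $\widetilde w(x)=\Phi V^{-1}\phi_M(x)$.

### 3.2 Algorithms

We use three standard algorithms with $\widetilde K$ in place of $K$. For a confidence parameter $\delta$, let
$$b_t=\sqrt2+\sqrt{\big(2\widetilde{\mathcal I}(x_1,\dots,x_{t-1})+2\log(1/\delta)\big)/\lambda}.$$

**RF-UCB** queries a maximizer of $\widetilde\mu_{t-1}+b_t\widetilde\sigma_{t-1}$.

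**RF-TS** (Thompson sampling) draws $\theta_t\sim N(V^{-1}\Phi^\top y,\ b_t^2\lambda V^{-1})$ and queries a maximizer of $\theta_t^\top\phi_M$.

**RF-PE** (phased elimination) starts from a finite set $\mathcal X_1$ that is a $1/T$-net of $\mathcal X$ in the distance $\|K_x-K_{x'}\|_{\mathcal H}$. Put $\ell=\log(2T|\mathcal X_1|/\delta)$ and $b=\sqrt2+\sqrt{2\ell/\lambda}$. For $r=1,2,\dots$, until the horizon is reached:

1. Start with an empty design $S$. Repeat $2^r$ times: append a maximizer of $\widetilde\sigma_S$ over $\mathcal X_r$.
2. Query $S$, and let $s_r=\max_{\mathcal X_r}\widetilde\sigma_S$.
3. Set $\mathcal X_{r+1}=\{x\in\mathcal X_r:\widetilde\mu_S(x)\ge\max_{\mathcal X_r}\widetilde\mu_S-2bs_r\}$.

**Remark 1 (Limitation of entrywise approximation).** The usual way to cover adaptive designs is the bound $\|\widetilde K_S-K_S\|\le T\sup|\widetilde K-K|$. Monte Carlo error has order $M^{-1/2}$, so this needs $M\gtrsim(T/\lambda)^2$. Truncating the Fourier series of the periodic Matérn kernel gives error $M^{-2\nu/d}$ and needs $M\gtrsim(T/\lambda)^{d/(2\nu)}$. Both budgets are polynomially larger than $\gamma_T\lesssim(T/\lambda)^\beta$.

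## 4. Main Results

### 4.1 Assumptions

Let $\operatorname{osc}_r(\psi)=\sup_{\|x-x'\|_\infty\le r}|\psi(x)-\psi(x')|$.

**Assumption 1 (Domain condition).** Either $\mathcal X$ is finite, or $\mathcal X\subseteq[0,1]^d$ and there are $A\ge1$ and $\theta\in(0,1]$ such that $\mathbb E\operatorname{osc}_r(\psi)^2\le Ar^\theta$ for all $r\in(0,1]$.

Given an accuracy $\epsilon$ and a failure probability $\delta$, we set in the two cases
$$\Lambda=\log(e|\mathcal X|)\qquad\text{and}\qquad\Lambda=\frac d\theta\log\frac{eA}{\epsilon\eta\delta}.$$
Fourier features satisfy $\mathbb E\operatorname{osc}_r(\psi)^2\le8r^\theta\int\|\omega\|_1^\theta\,d\pi$ for every $q$. So any finite spectral moment of positive order suffices, as for the Gaussian and Matérn kernels. Sample paths satisfy the assumption whenever $K$ is Hölder continuous, by the standard modulus of continuity for Gaussian processes.

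For a finite measure $\rho$, let $L_\rho$ be the integral operator of $K$ on $L^2(\rho)$. The ridge leverage of a function $\psi$ is
$$\tau_\rho(\psi)=\|(L_\rho+\eta I)^{-1/2}\psi\|^2_{L^2(\rho)}.$$
Let $\tau(\psi)$ be its supremum over finitely supported probability measures on $\mathcal X$.

**Assumption 2 (Leverage condition).** There is $F\ge1$ such that $\tau(\psi)\le F$ almost surely.

For a single $\rho$, this is the usual hypothesis under which $\widetilde O(F)$ features approximate $L_\rho$. There the failure event depends on $\rho$. We need one event that serves all of them.

### 4.2 Approximation for All Designs

For a finitely supported $h:\mathcal X\to\mathbb R$, write $h(g)=\sum_xh_xg(x)$ and
$$Q(h)=\Big\|\sum_xh_xK_x\Big\|_{\mathcal H}^2=\mathbb E\,h(\psi)^2,\qquad\widetilde Q(h)=\frac1M\sum_{j=1}^Mh(\psi_j)^2.$$
Let $\mathcal E_\epsilon$ be the event that
$$|\widetilde Q(h)-Q(h)|\le\epsilon\big(Q(h)+\eta\|h\|_1^2\big)\quad\text{for all }h. \tag{2}$$

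**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1/2]$. If
$$M\ge CF\epsilon^{-2}\big(\Lambda\log^3(eM)+\log(1/\delta)\big),$$
then $\mathcal E_\epsilon$ holds with probability at least $1-\delta$.

The event involves only the features, so its consequences apply however the design is chosen.

**Theorem 2.** Suppose that $\mathcal E_\epsilon$ holds with $\epsilon\le1/12$. Then, for every design $S$, every $x\in\mathcal X$ and every $f\in\mathcal H$:

1. $(1-\epsilon)(K_S+\lambda I)\preceq\widetilde K_S+\lambda I\preceq(1+\epsilon)(K_S+\lambda I)$.
2. $|\widetilde\sigma_S^2(x)-\sigma_S^2(x)|\le6\epsilon\,\sigma_S^2(x)$ and $|\widetilde{\mathcal I}(S)-\mathcal I(S)|\le6\epsilon\,\mathcal I(S)$.
3. $|f(x)-\sum_i\widetilde w_i(x)f(x_i)|\le\sqrt2\,\|f\|_{\mathcal H}\,\widetilde\sigma_S(x)$.

Part 2 rules out variance starvation. Part 3 shows that the approximate variance also covers the bias, although $f$ need not lie in the span of the features.

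### 4.3 Feature Budgets

**Theorem 3.**

1. *(Bounded features.)* If $|\psi|\le\kappa$, then Assumption 2 holds with $F=\kappa^2T/\lambda$.
2. *(Stationary kernels.)* Let $K$ be stationary on $\mathbb R^d$ and $\mathcal X=[0,1]^d$. Let $\rho_2$ be Lebesgue measure on $[0,2]^d$ and $e_\omega(x)=e^{\mathrm i\omega\cdot x}$. Fourier features with $q(\omega)\propto\tau_{\rho_2}(e_\omega)$ satisfy Assumption 2 with $F=12\cdot2^d\gamma_T$.
3. *(Matérn kernels.)* Fourier features with $q(\omega)\propto\min\{W(\omega),T/\lambda\}$ satisfy Assumption 2 with $F=C(T/\lambda)^\beta$. Moreover, $\gamma_T\le C(T/\lambda)^\beta$.
4. *(General kernels.)* Let the features be sample paths satisfying Assumption 1, and let $\epsilon,\delta\in(0,1/2]$. Then $\mathcal E_\epsilon$ holds with probability at least $1-\delta$ if
$$M\ge C\epsilon^{-2}\big(\gamma_T\Lambda+\log(1/\delta)\big).$$

In part 2, the leverage under one fixed measure dominates the leverage under every design. Part 4 has no factor exponential in the dimension.

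**Remark 2 (Compressing plain features).** On a finite domain, exact sample paths are unnecessary. Let $\phi_{M_0}$ satisfy $\mathcal E_\epsilon$ with $\epsilon\le1/12$, for example by part 1. Let $G$ be an $M\times M_0$ standard Gaussian matrix, with $M$ as in part 4. Then $M^{-1/2}G\phi_{M_0}$ satisfies $\mathcal E_{3\epsilon}$ with probability at least $1-\delta$.

### 4.4 Regret Bounds

**Theorem 4.** Fix features for which $\mathcal E_{1/12}$ holds, and any $f$ with $\|f\|_{\mathcal H}\le1$.

1. With probability at least $1-\delta$, RF-PE has $R_T\le C\sqrt{T\gamma_T(\lambda+\ell)}$.
2. With probability at least $1-\delta$, RF-UCB has $R_T\le C\sqrt{T\gamma_T(\lambda+\gamma_T+\log(1/\delta))}$.
3. If $\mathcal X$ is finite and $\delta=1/(2T)$, RF-TS has $\mathbb ER_T\le C\sqrt{T\gamma_T(\lambda+\gamma_T+\log T)\log(eT|\mathcal X|)}$.

Under Assumption 1, $\ell$ can be taken logarithmic, because $\|K_x-K_{x'}\|_{\mathcal H}^2=\mathbb E(\psi(x)-\psi(x'))^2$. Taking $\lambda=1$ therefore gives regret $\widetilde O(\sqrt{T\gamma_T})$ with $\widetilde O(\gamma_T)$ features. Parts 2 and 3 have the same form as the bounds for the exact algorithms (Chowdhury and Gopalan, 2017).

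Increasing $\lambda$ trades regret for fewer features.

**Corollary 5.** For a Matérn kernel and any $M$, there is a choice of $\lambda$ for which RF-PE satisfies, with probability at least $1-2\delta$,
$$R_T=\begin{cases}\widetilde O\big(TM^{-\nu/d}+T^{\frac{\nu+d}{2\nu+d}}\big)&\text{with the features of Theorem 3(3)},\\[1mm]\widetilde O\big(TM^{-\frac{\nu}{2\nu+d}}+T^{\frac{\nu+d}{2\nu+d}}\big)&\text{with plain features}.\end{cases}$$

### 4.5 Lower Bounds

We first show that the budgets for preserving variances are sharp up to logarithms.

**Theorem 6.**

1. For any kernel, suppose that a map $\phi:\mathcal X\to\mathbb R^M$ gives $\widetilde\sigma_S^2\ge\frac12\sigma_S^2$ for every design. Then $M\ge\gamma_T/(1+\log(1+T/\lambda))$.
2. For a Matérn kernel there is a fixed design $S$ on which plain features satisfy
$$\frac{\mathbb E\sum_i\widetilde\sigma_S^2(x_i)}{\sum_i\sigma_S^2(x_i)}\le C\Big(\frac{M\lambda}T\Big)^{\beta}\log^d\frac{eT}\lambda.$$

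For regret, we must specify how a policy accesses rewards. An *$m$-measurement policy* works in batches. Before each batch it chooses the queries and a matrix $\Phi$. Afterwards it observes only $\Phi^\top y$, where $y$ is the reward vector of that batch. The ranks of these matrices sum to at most $m$.

Ridge regression on $M$ features in $B$ batches is such a policy with $m=BM$, even if the features change between batches. RF-PE has $B\le1+\log_2T$.

**Theorem 7.** Consider a Matérn kernel and $m\ge1$.

1. For every deterministic $m$-measurement policy there is $f$ with $\|f\|_{\mathcal H}\le1$ such that, without noise, $R_T\ge cTm^{-\nu/d}$.
2. For every randomized $m$-measurement policy there is $f$ with $\|f\|_{\mathcal H}\le1$ such that, under standard Gaussian noise,
$$\mathbb ER_T\ge cT\max\Big\{(Tm)^{-\frac{\nu}{2\nu+2d}},\ T^{-\frac\nu{2\nu+d}}\Big\}.$$
Here it suffices that the expected sum of ranks under $f=0$ is at most $m$.

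Plain features of the periodic kernel repeat frequencies. Their span has dimension at most twice the number of distinct frequencies, and the mean of that number is at most
$$\sum_\omega\min\{1,M\pi(\{\omega\})\}\le CM^\beta.$$
For these features we may thus take $m=CBM^\beta$, with probability $0.9$ in part 1 and in expectation in part 2.

Suppose now that $B$ is polylogarithmic. Part 1 matches the $M$-dependent terms of Corollary 5, the plain one in the periodic case. It lets $f$ depend on the realized features, as Theorem 4 does. Part 2 shows that the thresholds persist when $f$ is fixed first. Regret $\widetilde O(T^{(\nu+d)/(2\nu+d)})$ requires $\widetilde\Omega(T^\beta)$ features of any kind, and $\widetilde\Omega(T)$ plain features in the periodic case.

**Remark 3 (Scope).** Some restriction on batches is necessary in this model, since a fully sequential policy can read every reward through one feature. For RF-UCB and RF-TS, we prove that the budgets are necessary for preserving variances, but not that they are necessary for low regret. We do not treat Bayesian regret, and we have not optimized the logarithms or the factor $2^d$.

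## 5. Comparison with Related Work

### 5.1 Comparison with Random Features for Fixed Designs

Bach (2017), Avron et al. (2017) and Rudi and Rosasco (2017) obtain leverage-based budgets for one input distribution or design. The variational formula (3) below appears in the first two works. C. Wang (2026) bounds the pointwise leverage of a random feature map under a fixed input distribution by evaluating its variational problem at the exact-kernel minimizer. We use this device in Theorem 2(2). Because (2) is uniform, we can also apply it in the reverse direction, which is the one that prevents starvation.

Avron et al. (2017) and Erdélyi et al. (2020) construct data-independent frequency distributions for particular kernels. Their guarantees hold for each fixed design. The cutoff argument in Theorem 3(3) follows the windowing idea of Avron et al., who also prove that plain features need order $T/\lambda$ for spectral approximation of the Gaussian kernel. Theorem 6(2) concerns posterior variances for Matérn kernels on the unit cube.

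### 5.2 Comparison with Scalable Kernel Bandits

Mutný and Krause (2018) use deterministic quadrature, whose entrywise error decays exponentially for the Gaussian kernel. Takemori and Sato (2021) use a greedy interpolation basis. Radji and Maillard (2026) control random-feature information gain through uniform kernel approximation. These approaches rely on sup-norm error, as in Remark 1. At $\lambda=1$, we reduce the budget for plain features from $T^2$ to $\widetilde O(T)$. For Matérn kernels, we reduce the budget $T^{d/(2\nu)}$ of truncation to $\widetilde O(T^{d/(2\nu+d)})$, which is sublinear for every $\nu>0$.

Adaptive Nyström methods already use about $\gamma_T$ inducing points (Calandriello et al., 2019; Vakili et al., 2022), but rebuild their representation from past queries. Our results show that this rebuilding is unnecessary for reaching dimension $\widetilde O(\gamma_T)$. Local polynomial methods attain the Matérn regret rate through Hölder smoothness (Liu et al., 2021), without approximating the kernel posterior.

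### 5.3 Comparison with Restricted Isometry Results

Theorem 1 uses the chaining scheme of Rudelson and Vershynin (2008). For uniformly bounded features on a finite domain, inequalities like (2) are known in compressed sensing (Brugiapaglia et al., 2021) and lead to the budget $T/\lambda$. The additional step here is Lemma 8. It converts a leverage bound into a decomposition of each feature as an RKHS function plus a uniformly small remainder. This decomposition permits the budget $\gamma_T$.

## Appendix A. Variational Identities

For a bounded operator $J$ between Hilbert spaces, completing the square gives
$$\min_g\{\|g\|^2+\eta^{-1}\|\psi-Jg\|^2\}=\langle\psi,(JJ^*+\eta I)^{-1}\psi\rangle.$$
Taking $J$ to be the natural map from $\mathcal H$ to $L^2(\rho)$ yields
$$\tau_\rho(\psi)=\min_{g\in\mathcal H}\big\{\|g\|_{\mathcal H}^2+\eta^{-1}\|\psi-g\|_{L^2(\rho)}^2\big\}. \tag{3}$$
The same identity holds over the complex numbers. In particular,
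$$\tau(\psi)\le\|g\|_{\mathcal H}^2+\eta^{-1}\|\psi-g\|_\infty^2\qquad\text{for every }g\in\mathcal H. \tag{4}$$

For a design $S$ and a point $x$, put $h_w=\delta_x-\sum_iw_i\delta_{x_i}$. Then
$$\sigma_S^2(x)=\min_w\{Q(h_w)+\lambda\|w\|_2^2\}, \tag{5}$$
with minimizer $w=(K_S+\lambda I)^{-1}k_S(x)$. The analogous formula for $\widetilde\sigma_S^2(x)$ has minimizer $\widetilde w(x)$.

**Lemma 8.** Let $\mathcal X$ be finite and $\mathcal B=\{h:Q(h)+\eta\|h\|_1^2\le1\}$. For every function $\psi$,
$$\tau(\psi)=\max_{h\in\mathcal B}h(\psi)^2=\min_{g\in\mathcal H}\big\{\|g\|_{\mathcal H}^2+\eta^{-1}\|\psi-g\|_\infty^2\big\}.$$

*Proof.* Let $0\ne h\in\mathcal B$ and $\rho=|h|/\|h\|_1$. For every $g\in\mathcal H$,
$$|h(\psi)|\le\sqrt{Q(h)}\,\|g\|_{\mathcal H}+\|h\|_1\|\psi-g\|_{L^2(\rho)}.$$
Cauchy–Schwarz and (3) give $h(\psi)^2\le\tau_\rho(\psi)$. So the maximum is at most $\tau(\psi)$, which by (4) is at most the minimum.

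Conversely, equip $\mathcal H\oplus\ell_1(\mathcal X)$ with the Euclidean sum of the two norms. The map $h\mapsto(\sum_xh_xK_x,\sqrt\eta\,h)$ is an isometry for the norm whose unit ball is $\mathcal B$. By Hahn–Banach, the functional $h\mapsto h(\psi)$ extends with the same norm. The extension is a pair $(g,z)\in\mathcal H\oplus\ell_\infty(\mathcal X)$ with $\psi=g+\sqrt\eta\,z$ and $\|g\|_{\mathcal H}^2+\|z\|_\infty^2=\max_{\mathcal B}h(\psi)^2$. Thus the minimum is at most the maximum. ∎

**Lemma 9.**

1. There is a design $S^\circ$ with $\sup_x\sigma_{S^\circ}^2(x)\le4\eta\gamma_T$.
2. Let $\psi$ be a real or complex feature with $\mathbb E\,\psi(x)\overline{\psi(x')}=K(x,x')$, and let $S$ be any finite sequence. Then $g=k_S(\cdot)^\top(K_S+\lambda I)^{-1}(\psi(x_i))_i$ satisfies
$$\mathbb E\|g\|_{\mathcal H}^2\le2\mathcal I(S),\qquad\mathbb E|\psi(x)-g(x)|^2\le\sigma_S^2(x).$$

*Proof.* Choose $T$ points successively, each maximizing the current variance. The final maximal variance is at most each term $\sigma_{i-1}^2(x_i)$, so (1) gives part 1.

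For part 2, let $z_i$ be the eigenvalues of $K_S/\lambda$. Then
$$\mathbb E\|g\|_{\mathcal H}^2=\sum_i\frac{z_i^2}{(1+z_i)^2}\le\sum_i\log(1+z_i).$$
Also $\psi(x)-g(x)=h_w(\psi)$ for the minimizer $w$ in (5). Its second moment is $Q(h_w)\le\sigma_S^2(x)$. ∎

## Appendix B. Approximation for All Designs

### B.1 Proof of Theorem 1

**Covering numbers.** First let $\mathcal X$ be finite, and condition on the features. By Lemma 8, we can write $\psi_j=g_j+\sqrt\eta\,z_j$ with $\|g_j\|_{\mathcal H}\le\sqrt F$ and $\|z_j\|_\infty\le\sqrt F$. The set
$$U=\{(h(\psi_j))_{j\le M}:h\in\mathcal B\}$$
lies in $[-\sqrt F,\sqrt F]^M$. It is also contained in $U_1+U_2$, where
$$U_1=\{(\langle v,g_j\rangle_{\mathcal H})_j:\|v\|_{\mathcal H}\le1\},\qquad U_2=\operatorname{conv}\{\pm(z_j(x))_j:x\in\mathcal X\}.$$

Let $N_\infty(\cdot,u)$ denote covering numbers in $\ell_\infty^M$, with $0<u\le\sqrt F$. The seminorm $v\mapsto\max_j|\langle v,g_j\rangle|$ has Gaussian mean at most $\sqrt{2F\log(2M)}$. Lemma 11(a) therefore gives
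$$\log N_\infty(U_1,u)\le CF\log(2M)/u^2.$$

For $U_2$ we use Maurey's argument. Each of its points is the mean of a random generator. By Hoeffding's maximal inequality, the average of $k$ independent copies has expected $\ell_\infty$ error at most $\sqrt{2F\log(2M)/k}$. There are at most $(2|\mathcal X|)^k$ such averages. Taking $k=\lceil2F\log(2M)/u^2\rceil$ and adding the two covers, we obtain
$$\log\big(2N_\infty(U,u)\big)\le CF\Lambda\log(eM)/u^2. \tag{6}$$
After changing $C$, the centers may be taken in $U$.

**Chaining.** Let $Z=\sup_{h\in\mathcal B}|\widetilde Q(h)-Q(h)|$, which is bounded by $F$. Every $v\in U$ has $\|v\|_2^2\le M(1+Z)$. Hence, for $v,v'\in U$,
$$\Big(\frac1M\sum_j(v_j^2-v_j'^2)^2\Big)^{1/2}\le2\sqrt{1+Z}\,\|v-v'\|_\infty.$$
Apply Lemma 11(b) to $\{(v_j^2)_j:v\in U\}$, with $D=2\sqrt{(1+Z)F}$ and $\alpha=D/\sqrt M$. For independent signs $s_j$, (6) gives
$$\mathbb E_s\sup_{v\in U}\Big|\frac1M\sum_js_jv_j^2\Big|\le C\sqrt{1+Z}\,\sqrt{\frac{F\Lambda\log^3(eM)}M}.$$
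Symmetrization and Jensen's inequality yield $\mathbb EZ\le a\sqrt{1+\mathbb EZ}$, where $a=C\sqrt{F\Lambda\log^3(eM)/M}$. Thus $\mathbb EZ\le a+a^2$.

For $h\in\mathcal B$, we have $0\le h(\psi)^2\le F$ and $\mathbb Eh(\psi)^4\le FQ(h)\le F$. Lemma 11(c) and the assumed budget give $Z\le\epsilon$ with probability at least $1-\delta$. By homogeneity, this is (2).

**Continuous domains.** Choose $r$ with $Ar^\theta=\epsilon^2\eta\delta$. There is an $r$-net $\mathcal X_0\subseteq\mathcal X$ with at most $(2/r)^d$ points, so $\log(e|\mathcal X_0|)\le C\Lambda$. With probability at least $1-2\delta$, (2) holds on $\mathcal X_0$ and, by Markov's inequality,
$$\frac1M\sum_j\operatorname{osc}_r(\psi_j)^2\le\epsilon^2\eta.$$

Take any $h$ with $Q(h)+\eta\|h\|_1^2=1$. Move each of its atoms to a nearest point of $\mathcal X_0$ to obtain $\bar h$. Since $|(h-\bar h)(\psi)|\le\|h\|_1\operatorname{osc}_r(\psi)$, both $Q(h-\bar h)$ and $\widetilde Q(h-\bar h)$ are at most $\epsilon^2$. Also $\|\bar h\|_1\le\|h\|_1$, so
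$$Q(\bar h)+\eta\|\bar h\|_1^2\le(1+\epsilon)^2.$$
Apply (2) to $\bar h$, and use the triangle inequality for the seminorms $Q^{1/2}$ and $\widetilde Q^{1/2}$. This gives $|\widetilde Q(h)-Q(h)|\le C\epsilon$. Rescaling $\epsilon$ and $\delta$ by constants completes the proof. ∎

### B.2 Proof of Theorem 2

For $h=\sum_iw_i\delta_{x_i}$ we have $\eta\|h\|_1^2\le\lambda\|w\|_2^2$. Thus (2) gives part 1.

Let $J(w)=Q(h_w)+\lambda\|w\|_2^2$, and define $\widetilde J$ using $\widetilde Q$. Since $1=\|K_x\|_{\mathcal H}\le\sqrt{Q(h_w)}+\|w\|_1$ and $\eta\le1$,
$$\sqrt\eta\,\|h_w\|_1\le\sqrt\eta\,(1+\|w\|_1)\le\sqrt{Q(h_w)}+2\sqrt\lambda\,\|w\|_2\le\sqrt{5J(w)}.$$
Therefore (2) implies
$$|\widetilde J(w)-J(w)|\le6\epsilon J(w)\qquad\text{for all }w. \tag{7}$$
Minimizing over $w$ and using (5) compares the variances.

For $z\ge0$, we have $\log(1+az)\le a\log(1+z)$ when $a\ge1$, and the reverse inequality when $0\le a\le1$. Applying these termwise in (1) compares the information gains.

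Finally, (7) gives $J\le2\widetilde J$. Hence
$$h_{\widetilde w}(f)^2\le\|f\|_{\mathcal H}^2\,Q(h_{\widetilde w})\le2\|f\|_{\mathcal H}^2\,\widetilde J(\widetilde w)=2\|f\|_{\mathcal H}^2\,\widetilde\sigma_S^2(x).\qquad∎$$

## Appendix C. Proof of Theorem 3 and Remark 2

**Part 1.** Take $g=0$ in (4).

**Part 2.** We work in the complexified RKHS on $\mathbb R^d$. Translations preserve its norm. Restricting to $\mathcal X$ and taking real parts do not increase the norm.

Let $s(\omega)=\tau_{\rho_2}(e_\omega)>0$, and let $g$ attain the minimum in (3) for $e_\omega$ and $\rho_2$. Define
$$\bar g(x)=\int_{[0,1]^d}g(x+y)\,e^{-\mathrm i\omega\cdot y}\,dy.$$
Then $\|\bar g\|_{\mathcal H}\le\|g\|_{\mathcal H}$. The same averaging leaves $e_\omega$ unchanged. So for $x\in[0,1]^d$,
$$|e_\omega(x)-\bar g(x)|\le\int_{[0,1]^d}|e_\omega-g|(x+y)\,dy\le\|e_\omega-g\|_{L^2(\rho_2)}.$$
Using $\operatorname{Re}(e^{\mathrm i\vartheta}\bar g)$ in (4) shows that the function $\cos(\omega\cdot x+\vartheta)$ has $\tau\le s(\omega)$. With $q=s/\int s\,d\pi$, it follows that $\tau(\psi)\le2\int s\,d\pi$.

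To bound the integral, let $S'$ consist of the translates $S^\circ+v$ for $v\in\{0,1\}^d$. Stationarity, monotonicity of variances and the identity in (1) give
$$\mathcal I(S')\le2^d\gamma_T,\qquad \sigma_{S'}^2\le4\eta\gamma_T\ \text{ on }[0,2]^d.$$
Apply Lemma 9(2) to $S'$ and $e_\omega$ with $\omega\sim\pi$, and insert the resulting function into (3). We obtain
$$\int s\,d\pi\le2\cdot2^d\gamma_T+\eta^{-1}\cdot2^d\cdot4\eta\gamma_T=6\cdot2^d\gamma_T.$$

**Part 3.** In the periodic case, $\|e_\omega\|_{\mathcal H}^2=CW(\omega)$. In the other case, fix a smooth compactly supported $\chi$ equal to one on $[0,1]^d$. Since $W(\xi+\omega)\le CW(\xi)W(\omega)$,
$$\|\chi e_\omega\|_{\mathcal H}^2=C\int|\widehat\chi(\xi)|^2W(\xi+\omega)\,d\xi\le CW(\omega).$$
Using either these functions or zero in (4), the cosine has $\tau\le C\min\{W(\omega),\eta^{-1}\}$. We may therefore take
$$F=C\int\min\{W,\eta^{-1}\}\,d\pi\le C\eta^{-\beta}.$$
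The last bound follows by splitting at $\|\omega\|_2=\eta^{-1/(2\nu+d)}$.

Now let $S$ have $T$ points and empirical measure $\rho$, and put $\mathcal N(u)=\operatorname{Tr}(L_\rho(L_\rho+uI)^{-1})$. This is the mean leverage of any random feature at regularization $u$. The argument above gives $\mathcal N(u)\le Cu^{-\beta}$ for all $u\le1$, and $\mathcal N(u)\le1/u$ always. Hence
$$2\mathcal I(S)=\int_\eta^\infty\mathcal N(u)\frac{du}u\le C\eta^{-\beta}.$$

**Part 4.** Let $\mathcal X$ be finite, and take $g$ from Lemma 9(2) with $S=S^\circ$. The variables $\psi(x)-g(x)$ are centered Gaussians with variance at most $4\eta\gamma_T$. By (4) and the Gaussian maximal inequality,
$$\mathbb E\,\tau(\psi)\le2\gamma_T+\eta^{-1}\mathbb E\max_x|\psi(x)-g(x)|^2\le C\gamma_T\Lambda.$$
View $K$ as a matrix and write $\psi=K^{1/2}z$ with $z$ standard Gaussian. The set $K^{1/2}\mathcal B$ lies in the Euclidean unit ball. By Lemma 8, its Gaussian width is $\mathbb E\sqrt{\tau(\psi)}\le C\sqrt{\gamma_T\Lambda}$.

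Lemma 11(d) now gives $\sup_{\mathcal B}|\widetilde Q^{1/2}-Q^{1/2}|\le\epsilon/3$, which implies (2). For continuous domains, apply the last step of Appendix B.1. Passing to a net does not increase $\gamma_T$.

**Remark 2.** Condition on $\phi_{M_0}$. The coordinates of $G\phi_{M_0}$ are independent sample paths of its kernel. By Theorem 2, the design $S^\circ$ has information gain at most $\frac32\gamma_T$ and variances at most $6\eta\gamma_T$ for this kernel. These are the only properties used in part 4. Combining the two approximations gives relative error at most $\epsilon+\epsilon(1+\epsilon)\le3\epsilon$. ∎

## Appendix D. Regret Bounds

### D.1 Proof of Theorem 4

By Theorem 2 and (1), every design satisfies
$$\sum_i\widetilde\sigma_{i-1}^2(x_i)\le6\lambda\gamma_T,\qquad|f(x)-\widetilde\mu_S(x)|\le\sqrt2\,\widetilde\sigma_S(x)+|\widetilde w(x)^\top\xi|. \tag{8}$$
Additive constants in the regret can be absorbed, since $\lambda\gamma_T\ge\frac\lambda2\log(1+1/\lambda)\ge1/4$.

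**RF-PE.** We follow Li and Scarlett (2022). Each batch is chosen before its noise is drawn, and $\|\widetilde w(x)\|_2^2\le\widetilde\sigma_S^2(x)/\lambda$ by (5). A sub-Gaussian tail bound and a union bound show that, with probability at least $1-\delta$, we have $|f-\widetilde\mu_S|\le bs_r$ on $\mathcal X_r$ after every completed batch.

On this event the best point of $\mathcal X_1$ is never removed. Every point of $\mathcal X_{r+1}$ then has gap at most $4bs_r+1/T$. Greedy selection and (8) give $s_r^2\le6\lambda\gamma_T2^{-r}$. Therefore
$$R_T\le5+\sum_{r:\,2^r\le T}2^{r+1}\cdot4bs_r\le Cb\sqrt{T\lambda\gamma_T}.$$

**RF-UCB.** By Cauchy–Schwarz,
$$|\widetilde w(x)^\top\xi|\le\lambda^{-1/2}\,\widetilde\sigma_S(x)\,\|V^{-1/2}\Phi^\top\xi\|_2.$$
Lemma 11(e) and (8) show that, with probability at least $1-\delta$,
$$|f-\widetilde\mu_{t-1}|\le b_t\widetilde\sigma_{t-1}\quad\text{on }\mathcal X\text{ for all }t\le T. \tag{9}$$
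On this event $R_T\le2\sum_tb_t\widetilde\sigma_{t-1}(x_t)$. Since $\widetilde{\mathcal I}\le\frac32\gamma_T$, every sequence of queries satisfies
$$\sum_tb_t\widetilde\sigma_{t-1}(x_t)\le C\sqrt{T\gamma_T(\lambda+\gamma_T+\log(1/\delta))}. \tag{10}$$

**RF-TS.** We use the argument of Agrawal and Goyal (2013). Let $x^*$ maximize $f$, and put $\Delta=f(x^*)-f$ and $f_t=\theta_t^\top\phi_M$. Define
$$u=\Big(1+\sqrt{2\log(40T|\mathcal X|)}\Big)b_t\widetilde\sigma_{t-1}.$$
Condition on a history for which (9) holds at time $t$. The event $G$ that $|f_t-f|\le u$ everywhere has probability at least $1-1/(20T)$.

Let $\bar x$ minimize $u$ over the set $\{\Delta\le u\}$, which contains $x^*$. On $G$, the inequality $f_t(x_t)\ge f_t(\bar x)$ gives $\Delta(x_t)\le2u(\bar x)+u(x_t)$.

With probability at least $0.15$, we have $f_t(x^*)\ge f(x^*)$. If $G$ also holds, then $\Delta(x_t)\le u(x_t)$, and so $u(x_t)\ge u(\bar x)$. Thus $\mathbb E\,u(x_t)\ge0.1\,u(\bar x)$, and
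$$\mathbb E\,\Delta(x_t)\le21\,\mathbb E\,u(x_t)+1/T.$$
Histories violating (9) contribute at most $2T\delta=1$ in total. Summing over $t$ and using (10) finishes the proof. ∎

### D.2 Proof of Corollary 5

Put $P=C\log^4(eTM/\delta)$ with $C$ large. Choose
$$\eta=\max\{T^{-1},(P/M)^{1/\beta}\}\quad\text{or}\quad\eta=\max\{T^{-1},P/M\}$$
for reweighted or plain features, respectively. If $\eta>1$, the claim follows from $R_T\le2T$.

Otherwise take $\lambda=T\eta$. Theorems 1 and 3 give $\mathcal E_{1/12}$ with probability at least $1-\delta$. Since $\gamma_T\le C\eta^{-\beta}$, Theorem 4(1) gives $R_T=\widetilde O(T\eta^{\nu/(2\nu+d)})$. Substituting $\eta$ proves both bounds. ∎

## Appendix E. Lower Bounds

**Lemma 10.** Consider a Matérn kernel, and partition $[0,1]^d$ into $N=l^d$ equal cells. There are functions $f_j$ supported in the respective cells, with $0\le f_j\le a$ and value $a=cN^{-\nu/d}$ at the center, such that
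$$\Big\|\sum_jv_jf_j\Big\|_{\mathcal H}\le\|v\|_2\qquad\text{for all }v\in\mathbb R^N.$$

*Proof.* Rescale a fixed smooth bump of height one to the interior of each cell, and multiply it by $a$. Disjointness of the supports gives $\|\sum_jv_jf_j\|_{H^k}\le C_k\,a\,l^{k-d/2}\|v\|_2$ for every integer $k\ge0$. Hölder's inequality on the Fourier side extends this to $k=\nu+d/2$. That Sobolev norm is equivalent to the RKHS norm, both on $\mathbb R^d$ and on the torus. Choose $c\le1$ small enough. ∎

### E.1 Proof of Theorem 6

For every kernel and design,
$$\frac1\lambda\sum_i\sigma_S^2(x_i)=\operatorname{Tr}\big(K_S(K_S+\lambda I)^{-1}\big)=:D(S).$$

**Part 1.** Take $S$ attaining $\gamma_T$. Since $\widetilde K_S$ has rank at most $M$, we have $M\ge\widetilde D(S)\ge D(S)/2$. The eigenvalues $z$ of $K_S/\lambda$ are at most $T/\lambda$, and
$$\log(1+z)\le\frac z{1+z}\big(1+\log(1+z)\big).$$
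Summing gives $2\gamma_T\le D(S)(1+\log(1+T/\lambda))$.

**Part 2.** Apply Lemma 10 with $l=\lfloor\eta^{-1/(2\nu+d)}\rfloor$, so that $N\le T$. Let $S$ repeat each center $\lfloor T/N\rfloor$ times.

If $h$ puts weight $v_j$ on the $j$th center, testing it against $\sum_jv_jf_j$ gives $Q(h)\ge a^2\|v\|_2^2$. So $K_S$ has $N$ eigenvalues of size at least $\lfloor T/N\rfloor a^2\ge c\lambda$. Hence $D(S)\ge c\eta^{-\beta}$.

To bound $\widetilde D(S)$, put $p=\lceil M^{1/(2\nu+d)}\rceil$ and $k=\lceil\log_2(1/\eta)\rceil+1$. Let $\Pi$ project onto the span of the restrictions to $S$ of two families:

- piecewise polynomials of degree less than $k$ on the grid of side $1/p$;
- features with $\|\omega_j\|_1>p$, whose expected number is at most $CMp^{-2\nu}$.

By Taylor's theorem, every other feature is uniformly within $\sqrt2/k!\le\sqrt{2\eta}$ of such a piecewise polynomial. Thus $\operatorname{Tr}((I-\Pi)\widetilde K_S)\le2T\eta=2\lambda$.

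The matrix $\widetilde K_S(\widetilde K_S+\lambda I)^{-1}$ is bounded by both $I$ and $\widetilde K_S/\lambda$. Therefore $\widetilde D(S)\le\operatorname{rank}\Pi+2$, and
$$\mathbb E\widetilde D(S)\le(pk)^d+CMp^{-2\nu}+2\le CM^\beta\log^d(e/\eta).$$
Dividing by $D(S)$ proves the claim. ∎

### E.2 Proof of Theorem 7

We use the cells of Lemma 10, and write $T_j$ for the number of queries in cell $j$.

**Part 1.** This adapts the classical trace argument for widths of Euclidean balls (see Pinkus, 1985). Take the smallest $N=l^d\ge\max\{4m,32\}$, so that $N\le Cm$. Run the policy on $f=0$. The set $\mathcal J=\{j:T_j\le2T/N\}$ has at least $N/2$ elements.

Consider the vectors $v\in\mathbb R^{\mathcal J}$ for which all measurements of this run vanish on $\sum_jv_jf_j$. They form a subspace of codimension at most $m\le|\mathcal J|/2$. Its orthogonal projector has trace at least $|\mathcal J|/2$, so some diagonal entry is at least $1/2$. The corresponding column $v$ lies in the subspace, has $\|v\|_2\le1$, and has a coordinate at least $1/2$.

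Set $f=\sum_jv_jf_j$. By induction over batches, the policy makes the same queries on $f$ as on zero. We have $\max f\ge a/2$, while
$$\sum_tf(x_t)\le a\sum_{j\in\mathcal J}|v_j|T_j\le aT\sqrt{2/N}\le aT/4.$$
Hence $R_T\ge aT/4\ge cTm^{-\nu/d}$.

**Part 2.** Take the smallest $N=l^d$ with
$$N\ge64\min\{(Tm)^{d/(2\nu+2d)},\,T^\beta\}.$$
Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of the transcript, including the policy's random seed, under $f=0$ and $f=f_j$.

In batch $r$, observing $\Phi_r^\top y_r$ is equivalent to observing $\Pi_ry_r$, where $\Pi_r$ projects onto the column space of $\Phi_r$. Let $f_{j,r}$ be the vector of values of $f_j$ on that batch. Then
$$\mathcal L_j:=\frac{d\mathbb P_j}{d\mathbb P_0}=e^{G_j-V_j/2},\qquad G_j=\sum_r\langle\Pi_rf_{j,r},y_r\rangle,\qquad V_j=\sum_r\|\Pi_rf_{j,r}\|_2^2.$$

Let $m_j$ be the sum, over all batches, of the diagonal entries of $\Pi_r$ that correspond to queries in cell $j$. A principal submatrix of a projector has norm at most one and at most its trace. Therefore
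$$V_j\le a^2T_j\min\{1,m_j\}.$$

Since $\sum_jT_j=T$ and $\mathbb E_0\sum_jm_j\le m$, some $j$ has $\mathbb E_0[T_j/T+m_j/m]\le2/N$. For this $j$, Markov's inequality shows that
$$\mathcal A=\{T_j\le8T/N,\ m_j\le8m/N\}$$
has $\mathbb P_0(\mathcal A)\ge3/4$. On $\mathcal A$, the choice of $N$ gives
$$V_j\le\min\{8TN^{-1-2\nu/d},\ 64\,Tm\,N^{-2-2\nu/d}\}\le1.$$

The variable $e^{-G_j-V_j/2}$ is the likelihood ratio for $-f_j$, so it has mean one under $\mathbb P_0$. Hence $\mathbb E_0[\mathcal L_j^{-1}\mathbf 1_{\mathcal A}]\le e$. By Cauchy–Schwarz,
$$\frac9{16}\le\mathbb E_0[\mathcal L_j\mathbf 1_{\mathcal A}]\;\mathbb E_0[\mathcal L_j^{-1}\mathbf 1_{\mathcal A}]\le e\,\mathbb P_j(\mathcal A).$$
On $\mathcal A$, at least $T/2$ queries miss cell $j$, and each has gap $a$ under $f_j$. Thus $\mathbb E_jR_T\ge caT$, which is the stated bound. ∎

## Appendix F. Useful Lemmas

**Lemma 11.** The following results are standard.

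**(a) Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $p$ be a seminorm on a finite-dimensional Euclidean space, and let $z$ be standard Gaussian. The Euclidean unit ball is covered by at most $\exp(C(\mathbb Ep(z)/u)^2)$ balls of $p$-radius $u$.

**(b) Truncated Dudley bound** (see Srebro et al., 2010). Let $0\in U\subset\mathbb R^M$ have radius at most $D$ and covering numbers $N(t)$ in the norm $M^{-1/2}\|\cdot\|_2$. For independent uniform signs $s_j$ and $0<\alpha\le D$,
$$\mathbb E\sup_{v\in U}\Big|\frac1M\sum_js_jv_j\Big|\le C\alpha+\frac C{\sqrt M}\int_\alpha^D\sqrt{\log(2N(t))}\,dt.$$

**(c) Talagrand's inequality** (Bousquet, 2002). Let $\psi_1,\dots,\psi_M$ be i.i.d., and let $Z=\sup_g|M^{-1}\sum_jg(\psi_j)-\mathbb Eg|$ over a separable class with $0\le g\le F$ and $\mathbb Eg^2\le F$. With probability at least $1-\delta$,
$$Z\le2\mathbb EZ+C\sqrt{\frac{F\log(1/\delta)}M}+\frac{CF\log(1/\delta)}M.$$

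**(d) Matrix deviation inequality** (Liaw et al., 2017). Let $G$ be a standard Gaussian matrix with $M$ rows, and let $U$ be a symmetric subset of the unit ball with Gaussian width $w=\mathbb E\sup_{v\in U}\langle z,v\rangle$. With probability at least $1-\delta$,
$$\sup_{v\in U}\big|M^{-1/2}\|Gv\|_2-\|v\|_2\big|\le C\,\frac{w+\sqrt{\log(2/\delta)}}{\sqrt M}.$$

**(e) Self-normalized bound** (Abbasi-Yadkori et al., 2011). For predictable rows of $\Phi$ and conditionally $1$-sub-Gaussian noise, with probability at least $1-\delta$ and at all times,
$$\|V^{-1/2}\Phi^\top\xi\|_2^2\le\log\det(V/\lambda)+2\log(1/\delta).$$
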